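# Planted Models and the Limits of Perplexity Correlations in the Gaussian Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Perplexity correlations choose pretraining data from the losses and benchmark scores of $N$ public models on $D\gg N$ domains, using ranks to guard against outliers. We determine how far the method can be improved within the isotropic Gaussian single-index model that supports it. We take uniformly random weights and $N\to\infty$ with $N=o(D)$, select a constant fraction of equally sized domains, and score a selection by the linear objective that the method targets. On honest data, the largest possible improvement is a factor $\pi/3$. When an adversary who knows the weights adds $m$ models with arbitrary losses and scores, we find the exact limiting fraction of this optimum that can be retained. It reaches zero at $m_*=2N^2/(\pi(1+\sigma^2)D)$, where $\sigma^2$ is the noise variance. When $m_*\to\infty$, about $\sqrt{m_*}/2$ models already reduce perplexity correlations to chance. For an adversary who only owns $M$ private models, with $N\ll M\ll D$, the threshold is $2N^2/(\pi M)$. Finally, take the original dimensions $N=90$ and $D=9841$. One model, planted by an adversary who knows the weights, holds every selector below 0.05% of an oracle's advantage. More than 9.4% is available on honest, noiseless data with a known link.

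## 1 Introduction

Public language models are a cheap source of evidence about pretraining data. Thrush, Potts and Hashimoto (2024) rank-correlate the benchmark errors of 90 such models with their losses on 9,841 web domains, and keep the most correlated domains. They justify this in a Gaussian single-index model, where the expected correlations order the domains correctly. They use ranks because outlying losses made earlier estimators brittle.

Could another selector get more out of the same leaderboard? A statement about expectations does not answer this. With dense weights, each correlation carries a signal of order $D^{-1/2}$ under noise of order $N^{-1/2}$. Nor do bounded ranks settle the question of outliers. One model can move every correlation by order $1/N$, which is comparable to the signal at these dimensions, and anyone can submit a model to an open leaderboard.

We answer both questions within the Gaussian model, for uniformly random weights and $N=o(D)$. Accuracy on honest data can be improved by only 4.7%. The number of outliers tolerated can be improved quadratically, from order at most $N/\sqrt D$ to order $N^2/D$, and no further.

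Our lower bound comes from a reflection. An adversary can reflect its own rows of the loss matrix while fixing the honest rows, the benchmark errors, and all inner products between rows. This can give a planted row a component of order $\sqrt D$ along the true weights. The selector cannot identify the planted rows, so it must discount every row by that row's chance of being planted. We choose the planted errors so that the discount cancels the signal. A matching algorithm shows that no attack is asymptotically stronger.

## 2 Related Work

The estimator of Thrush et al. (2024) builds on Plan et al. (2017) and Chen and Banerjee (2017). Without ties it is a multiple of Spearman's correlation. Our constant $3/\pi$ is the square root of that statistic's classical efficiency (Hotelling and Pabst, 1936). A single perfect Spearman correlation keeps its sign until about 21% of the data is contaminated (see Davies and Gather, 2005). Many weak correlations turn out to be much more fragile.

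The closest work on poisoning is Hoang (2024). He shows that $13N/\sqrt D$ poisoned points can make any target a stationary point of regression trained with a clipped mean or geometric median, when $N\gtrsim D\log D$. He notes that order $\sqrt{N\log D}$ points suffice for smaller $N$, and suggests that the scale $N/\sqrt D$ may defeat other aggregation rules too. Peinemann et al. (2025) install backdoors in specified learners with one poisoned point, and leave undetectability aside. Our lower bounds apply to all procedures. Our upper bound shows that $N/\sqrt D$ is not an information barrier in our setting.

For robust Gaussian mean *testing*, Narayanan (2022) and Canonne et al. (2023) determine the sample complexity up to logarithms, including when $N\ll D$. At unit signal strength, a test tolerates roughly $N^{3/2}/\sqrt D$ adaptive corruptions. A selector must also point in a useful direction, and we find a smaller threshold for that task.

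Our algorithm borrows clipping from Huber (1964) and spectral reweighting from Diakonikolas et al. (2019). Pensia et al. (2020) combine these for regression with more samples than dimensions. Placing contamination beyond the clipping level also goes back to Huber. To our knowledge, the lower bound for all selectors, the threshold $m_*$, and the exact curve below it are new.

## 3 Problem Setting

**Honest models.** The weight vector $\theta^*$ is uniform on the unit sphere of $\mathbb R^D$. Given $\theta^*$, honest models have independent losses and errors
$$x_i\sim\mathcal N(0,I_D),\qquad y_i=f(\langle\theta^*,x_i\rangle+\epsilon_i),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2).$$
The link $f$ is strictly increasing, $\epsilon_i$ is independent of $x_i$, and $\sigma\ge0$ is fixed. Put $\rho=(1+\sigma^2)^{-1/2}$.

**Planted models.** An adversary knows $f$ and $\sigma$, sees $N$ honest public models, and inserts at most $m$ arbitrary rows $(x,y)$ among them. We consider two kinds of adversary, each with a knowledge parameter $K$.

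- An *informed* adversary knows $\theta^*$. We set $K=D$.
- A *data-rich* adversary instead sees $M$ further honest models, which stay private. We set $K=\rho^2M$.

**Selection.** A selector sees the resulting table and outputs a sampling distribution in
$$\mathcal C=\Big\{p:\ \textstyle\sum_jp_j=1,\ 0\le p_j\le 1/k\Big\}.$$
This is the constraint set of Thrush et al. with equal caps. Their linear projection maximizes an estimate of $\langle\theta^*,p\rangle$, so we define
$$\operatorname{Gain}=\frac{\mathbb E\langle\theta^*,p\rangle}{\mathbb E\max_{p'\in\mathcal C}\langle\theta^*,p'\rangle}.$$
Uniform sampling has gain 0, and an oracle has gain 1.

**The asymptotic regime.** Except in Theorem 3, we let $N\to\infty$, $N/D\to0$ and $k/D\to\alpha\in(0,1)$. For a data-rich adversary we also require $N/M\to0$ and $M/D\to0$. Throughout, $Z$ is standard normal, with density $\varphi$ and CDF $\Phi$, and $q=\Phi^{-1}(1-\alpha)$.

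## 4 Methods

We describe a selector first, and then state the limits that it attains.

### 4.1 Algorithm

**Weighting models.** We convert benchmark ranks to normal scores and clip them at $\pm c$. A smaller $c$ wastes more honest signal but gives each planted row less influence.

**Discounting rows.** We scale rows down, by at most $m$ in total, until the loss matrix has operator norm $O(\sqrt D)$. The joint influence of the planted rows then grows like $\sqrt m$ instead of $m$. This gives the quadratic improvement.

**Protecting the cutoff.** An adversary might concentrate on the domains that are nearly selected. We therefore compute pilot scores and discount again, weighting each domain by its closeness to the cutoff. We then apply a smooth threshold. Algorithm 1 in Appendix A gives the details. It solves two semidefinite feasibility problems and does not use $f$.

### 4.2 Theory

#### 4.2.1 The best possible gain

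For $0<t<\sqrt{2/\pi}$, define $c(t)$ and $\Psi(t)$ by
$$\mathbb E(|Z|-c(t))_+=t,\qquad \Psi(t)^2=\mathbb E\min\{Z^2,c(t)^2\}.$$
Set $\Psi(0)=1$, and set $c(t)=\Psi(t)=0$ for $t\ge\sqrt{2/\pi}$.

**Theorem 1.** *In the asymptotic regime, for either kind of adversary, suppose that*
$$t_N:=\frac{\sqrt{mK}}{\rho N}\longrightarrow t\in[0,\infty].$$

*(a) There is an adversary against which every selector, even one that knows $f$, has*
$$\operatorname{Gain}\le(\Psi(t)+o(1))\,\rho\sqrt{N/D}.$$

*(b) If $t<\sqrt{2/\pi}$ and $\varepsilon>0$, then Algorithm 1 with suitable constants has*
$$\operatorname{Gain}\ge(\Psi(t)-\varepsilon-o(1))\,\rho\sqrt{N/D}$$
*for every $f$ and against every adversary.*

The proofs are in Appendices C and D. A constant fraction of the honest gain therefore survives exactly when $m$ stays a constant factor below
$$m_*=\frac{2\rho^2N^2}{\pi K}.$$
For a data-rich adversary, $m_*=2N^2/(\pi M)$ depends on neither the dimension nor the noise.

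#### 4.2.2 The gain of perplexity correlations

On $\mathcal C$, the method of Thrush et al. selects the $k$ domains with the largest
$$\gamma_j=\sum_{i\ne l}\operatorname{sign}(y_i-y_l)\big(\operatorname{rank}_j(x_{ij})-\operatorname{rank}_j(x_{lj})\big).$$
We omit their optional text classifier. Put $m_{\rm pc}=\sqrt{m_*}/2=\rho N/\sqrt{2\pi K}$.

**Theorem 2.** *In the asymptotic regime, the following hold for perplexity correlations.*

*(a) On honest data, $\operatorname{Gain}=(3/\pi+o(1))\rho\sqrt{N/D}$.*

*(b) If $m\to\infty$ and $m/m_{\rm pc}\to\kappa\in(0,\infty)$, then either kind of adversary can force*
$$\operatorname{Gain}\le\Big(\frac3\pi(1-\kappa)+o(1)\Big)\rho\sqrt{N/D}.$$

The proof is in Appendix E. In part (b), $t=0$. So for $\kappa>1$, perplexity correlations do worse than uniform sampling, while Algorithm 1 retains essentially the full honest optimum.

## 5 Results

We now return to the dimensions of the original experiments, where we need a finite-sample bound. This bound also allows unequal caps.

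**Theorem 3.** *Let $\mathcal C$ be any compact set of at least two sampling distributions, and let $\sigma\ge0$. An informed adversary with one planted model can ensure the following for every selector, even one that knows $f$.*

*(a) Fix $\varepsilon\in(0,1)$. If $N+1\le(1-\varepsilon)\sqrt{\pi D/2}$ and $D$ is large, then $\operatorname{Gain}\le e^{-c_\varepsilon\sqrt D}$ for some $c_\varepsilon>0$.*

*(b) If $N=90$ and $D=9841$, then $\operatorname{Gain}<0.0005$. The observed table is within total variation distance $0.04$ of a table of 91 honest models.*

Appendix F gives the proof. It also shows that 90 honest, noiseless models allow a gain above $0.094$ when $f$ is known. The constant $\sqrt{\pi/2}$ in part (a) cannot be increased, by Theorem 1(b) with $m=1$ and $\sigma=0$.

**Nonnegative weights.** Theorems 1(a) and 3 carry over to the nonnegative weights $\theta^*+\mathbf 1$, with the objective measured relative to uniform sampling. The bijection $(x,y)\mapsto(x,f(f^{-1}(y)+\langle\mathbf 1,x\rangle))$ converts one problem into the other, and $\langle\mathbf 1,p\rangle$ is constant on $\mathcal C$.

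**Scope.** These theorems concern a statistical model and its linear objective, and do not predict the outcome of a pretraining run. The real loss matrix of Thrush et al. has a few dominant principal components, which the isotropic model lacks. We also allow a planted model any losses and error, and do not study the cost of building one.

## 6 Conclusion

How much room do perplexity correlations leave? In the Gaussian model with random dense weights and $N\ll D$, they leave a factor $\pi/3$ in accuracy and at least a quadratic gap in outlier tolerance. Algorithm 1 closes both gaps. With $m_*$ planted models, no processing of the table retains a constant fraction of the gain. Further progress then needs more honest models, trusted provenance, or structure beyond the isotropic model.

## A Main Algorithm

Norms are Euclidean or operator norms unless marked, and $\circ$ is the entrywise product. Fix $c>0$ and $\eta\in(0,1)$. Let $\psi$ clip its argument to $[-c,c]$, let $\nu^2=\mathbb E\psi(Z)^2$, and let
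$$h(s)=\eta\alpha+(1-\eta)\,\Phi\!\Big(\frac{s\sqrt{1-\eta^2}-q}{\eta}\Big).$$
Then $h$ is increasing, has bounded first and second derivatives, and stays away from 0 and 1. Gaussian integration gives
$$\mathbb Eh(Z)=\alpha,\qquad \mu:=\mathbb Eh'(Z)=(1-\eta)\sqrt{1-\eta^2}\,\varphi(q).$$

**Algorithm 1.** The input is an $n\times D$ loss matrix $X'$, errors $y$, and the numbers $m$ and $k$.

1. Set $w_i=\psi\big(\Phi^{-1}(\operatorname{rank}(y_i)/(n+1))\big)/(\nu\sqrt n)$, breaking ties arbitrarily.
2. Find $\lambda^0$ in
$$\mathcal L=\Big\{\lambda\in[0,1]^n:\ \textstyle\sum_i(1-\lambda_i)\le m,\ \|\operatorname{diag}(\lambda)X'\|\le2\sqrt D\Big\}.$$
If $\mathcal L$ is empty, return uniform sampling. Set $s^0=X'^\top(\lambda^0\circ w)$ and $\Omega=\operatorname{diag}(h'(s^0))$.
3. Find $\lambda\in\mathcal L$ with
$$\big\|\operatorname{diag}(\lambda)(X'-ws^{0\top})\Omega^{1/2}\big\|^2\le(\mu+\eta)D.\tag{1}$$
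If there is none, take $\lambda=\lambda^0$. Set $s=X'^\top(\lambda\circ w)$.
4. Add a constant to the entries of $h(s)$ to get a vector $S$ with sum $k$. Return $S/k$ if $S\in[0,1]^D$, and uniform sampling otherwise.

## B Posterior Calculations

Write $\theta$ for $\theta^*$. For a table of $n$ honest models with loss matrix $X$, put
$$z=X\theta,\quad v=\rho(z+\epsilon),\quad \xi=z-\rho v,\quad G=XX^\top,\quad H=G-zz^\top.$$
Given $f$, observing $y$ is equivalent to observing $v$. The variables $v\sim\mathcal N(0,I)$, $\xi\sim\mathcal N(0,(1-\rho^2)I)$ and $H$ are independent, and $H$ is Wishart with $D-1$ degrees of freedom. We use two standard facts.

- **(F1)** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt n+x$. If $n\le d$, its least singular value is at least $\sqrt d-\sqrt n-x$. Each bound fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
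- **(F2)** $\mathbb EH^{-1}=I/(D-n-2)$, and $\|a\|^2/(a^\top H^{-1}a)\sim\chi^2_{D-n}$ for fixed $a\ne0$ (Muirhead, 1982).

Representing $\theta$ as a normalized Gaussian vector shows that its $k$ largest entries have expected sum $(1+o(1))\varphi(q)\sqrt D$. So in the asymptotic regime, with $S=kp$,
$$\operatorname{Gain}=(1+o(1))\frac{\mathbb E\langle\theta,S\rangle}{\varphi(q)\sqrt D}.\tag{2}$$

Call a table *reweighted* if the law of $(\theta,X,v)$ has a density, relative to the honest law, that depends only on $v$. This preserves the laws of $\xi$ and $H$, and the independence above.

### B.1 Lemma 1

*Consider reweighted tables with $n\to\infty$, $n=o(D)$, $\mathbb E\|v\|^4=O(n^2)$ and $\|v\|^2/n\to1$ in probability. Let $P$ be the law of $(X,z,v)$. Let $Q$ keep the law of $(z,v)$ but make $X$ an independent standard Gaussian matrix. Then:*

*(a) $\mathrm{KL}(P\|Q)=O(n^2/D)$ and $\mathbb E\|\mathbb E[\xi\mid X,v]\|^2=O(n^2/D)$.*

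*(b) $\mathbb E\big\|\mathbb E[\theta\mid X,v]-\rho X^\top v/D\big\|=o(\sqrt{n/D})$.*

*(c) $\sqrt{D/n}\,\|\mathbb E[\theta\mid X,v]\|\to\rho$ in $L^1$.*

*Proof:* (a) In an honest table, the density of $z$ given $X$ is
$$\frac{\Gamma(D/2)}{\pi^{n/2}\Gamma((D-n)/2)}(\det G)^{-1/2}(1-z^\top G^{-1}z)_+^{(D-n-2)/2}.$$
Dividing by the standard normal density of $z$ gives $dP/dQ$. Reweighting multiplies $P$ and $Q$ by the same factor, so it leaves this ratio unchanged.

Put $Y=z^\top H^{-1}z$. Then $\det G=(1+Y)\det H$ and $1-z^\top G^{-1}z=(1+Y)^{-1}$. The ratio of gamma functions is at most $(D/2)^{n/2}$. Hence
$$\log\frac{dP}{dQ}\le-\frac12\log\det\frac HD+\Big[\frac{\|z\|^2}2-\frac{D-n-1}2\log(1+Y)\Big].$$
The first term is at most $\frac12\operatorname{tr}(DH^{-1}-I)$, which has mean $O(n^2/D)$. By (F2) and Jensen's inequality,
$$\mathbb E[\log(1+Y)\mid z]\ge\log\Big(1+\frac{\|z\|^2}{D-n}\Big).$$
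Since $\log(1+a)\ge a-a^2/2$, the bracket has mean at most $\mathbb E(\|z\|^2+\|z\|^4)/(D-n)=O(n^2/D)$.

Under $Q$, the law of $\xi$ given $(X,v)$ is $\mathcal N(0,(1-\rho^2)I)$. The variational formula for KL, with linear test functions, bounds the squared norm of any law's mean by twice its divergence from this Gaussian. The chain rule now gives the second claim.

(b) Given $(X,z,v)$, the component of $\theta$ in $\ker X$ is symmetric. So
$$\mathbb E[\theta\mid X,v]=X^\top G^{-1}\big(\rho v+\mathbb E[\xi\mid X,v]\big).$$
Fix a small $\varepsilon>0$. We have $H\preceq G\preceq H+\|z\|^2I$. By (F1) and Markov's inequality, all singular values of $X$ lie in $(1\pm\varepsilon)\sqrt D$, except with probability $O(n^2/D^2)$. When they do, the error in (b) is at most
$$\frac{O(\varepsilon)\|v\|+2\|\mathbb E[\xi\mid X,v]\|}{\sqrt D}.$$
The exceptional event contributes $o(\sqrt{n/D})$ by Cauchy–Schwarz, because $\|\theta\|=1$ and
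$$\mathbb E\|X^\top v\|^2=\mathbb E[\langle z,v\rangle^2+v^\top Hv]=O(nD).\tag{3}$$
Apply (a) and let $\varepsilon\to0$.

(c) The decomposition in (3) gives $\|X^\top v\|^2/(nD)\to1$ in probability. The bound in (3) makes $\|X^\top v\|/\sqrt{nD}$ uniformly integrable. Now apply (b). ∎

### B.2 Lemma 2

*Let $(X,v)$ be the $N$ honest public models, let $\bar\theta$ be the adversary's posterior mean of $\theta$, and let $\beta=\sqrt{K/D}$. Using independent coins, the adversary can write*
$$\bar\theta=bu+\zeta,$$
*where $u$ is a uniform unit vector independent of $(X,v,b)$, $b/\beta\to1$ in $L^1$, and $\mathbb E\|\zeta\|^2=O(N/D)$. Consequently, if $V$ depends only on the adversary's information and independent coins, and $\mathbb E\|V\|^2=o(D)$, then*
$$\mathbb E\langle\theta,V\rangle=\mathbb E\,b\langle u,V\rangle+o(\sqrt N).\tag{4}$$

*Proof:* Let $\Pi$ project onto the row space of $X$. Write $\bar\theta=\Pi\bar\theta+b\omega$, with $b\in[0,1]$ and $\omega$ a unit vector in $\ker X$. By rotation invariance, $\omega$ is uniform given $(X,v,b)$. Also $\mathbb E\|\Pi\bar\theta\|^2\le\mathbb E\|\Pi\theta\|^2=N/D$.

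Draw an independent uniform unit vector $u'$ and put $u=\Pi u'+\|(I-\Pi)u'\|\omega$. Then $u$ is uniform given $(X,v,b)$, and $\|u-\omega\|^2\le2\|\Pi u'\|^2$. This bounds $\zeta=\Pi\bar\theta+b(\omega-u)$.

We have $\|\bar\theta\|/\beta\to1$ in $L^1$. This is immediate for an informed adversary, and is Lemma 1(c) with $N+M$ rows for a data-rich one. Since $N/D=o(\beta^2)$, the same holds for $b$. Finally, $\mathbb E\langle\theta,V\rangle=\mathbb E\langle\bar\theta,V\rangle$, so Cauchy–Schwarz gives (4). ∎

## C Optimal Attack Solution

### C.1 Lemma 3

*Suppose an adversary holds a provisional table $(X,v)$ of rank $n<D$, with $n$ rows, and controls the rows in a set $B$. Let $\bar\theta$ be the posterior mean of $\theta$ given this table and everything else the adversary uses. Suppose it chooses $z'\in\mathbb R^n$ with*
$$z'_i=(X\bar\theta)_i\ \text{ for } i\notin B,\qquad\|G^{-1/2}z'\|\le\|\bar\theta\|.$$
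*Assume that the law of $(\bar\theta,X,v,B,z')$ is invariant under $(\bar\theta,X)\mapsto(O\bar\theta,XO^\top)$ for all orthogonal $O$. Then the adversary can change the losses in $B$ so that the published table has the same law as $(X,v)$, and every selector has*
$$\operatorname{Gain}\le\mathbb E\big\|G^{-1/2}\,\mathbb E[z'\mid G,v]\big\|.\tag{5}$$
*This holds for every compact $\mathcal C$ with at least two points.*

*Proof:* Add to $X^\top G^{-1}z'$ a uniformly oriented vector in $\ker X$, with length chosen so that the sum $\theta'$ has norm $\|\bar\theta\|$. Let $R$ be the reflection that exchanges $\bar\theta$ and $\theta'$, or the identity if they coincide. Publish $X'=XR$ with the errors unchanged.

Rows outside $B$ are orthogonal to $\bar\theta-\theta'$, so they do not move. Moreover, $X'X'^\top=G$ and $X'\bar\theta=z'$.

The construction preserves orthogonal invariance. Hence $X'=G^{1/2}U$, where $U$ is a uniform orthonormal frame independent of $(G,v,z')$. The matrix $X$ has a representation of the same form, which proves the equality of laws. Given $(X',v,z')$, the component of $\bar\theta$ in $\ker X'$ is symmetric. Thus
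$$\mathbb E[\theta\mid X',v]=\mathbb E[\bar\theta\mid X',v]=U^\top G^{-1/2}\,\mathbb E[z'\mid G,v].$$
The best selector maximizes its inner product with this vector. Given $(G,v)$, the vector is uniform on a sphere. The expected maximum is therefore its radius times $\mathbb E\max_{p\in\mathcal C}\langle\theta,p\rangle$. ∎

### C.2 Full Proof of Theorem 1(a)

With $B=\varnothing$, Lemmas 3 and 1(c) bound the gain by $(1+o(1))\rho\sqrt{N/D}$. This settles $t=0$.

Let $t>0$. Replace $m$ by $\min\{m,\lceil N^2/K\rceil\}$. Then $m=o(N)$, $m\ge1$ eventually, and $\liminf t_N\ge\min\{t,1\}$. Fix $c>c(t)$ and $A>0$, and put
$$r(x)=\min\{(|x|-c)_+,A\},\qquad \bar r=\mathbb Er(Z)<\min\{t,1\}.$$

**The provisional table.** Split $n=N+m$ positions into $m$ blocks whose sizes differ by at most one. Form $B$ by choosing one uniform position from each block. Fill the other positions with the public models. Fill $B$ with fresh honest models whose law is tilted by $r(v_i)/\bar r$.

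An informed adversary simulates these models. A data-rich adversary obtains them by rejection sampling from $\lceil\sqrt{mM}\rceil=o(M)$ of its private models, and forgets the rest of that batch. The expected number of draws needed is $mA/\bar r$, so this fails with probability $o(1)$. The acceptance indicators are independent of $\theta$ and of the models outside the batch. Given success, the accepted rows have exactly the tilted law. On failure the adversary plants nothing, which contributes $o(\sqrt{N/D})$ by the honest bound. We now condition on success.

Let $\mathcal A$ consist of $(X,v)$ together with $\theta$ or the remaining private models. For a block $I$, put $R_I=\sum_{i\in I}r(v_i)$. The table is reweighted, with density $\prod_IR_I/(|I|\bar r)$. Given $v$, the set $B$ is independent of $(\theta,\mathcal A)$, and
$$\Pr(i\in B\mid\mathcal A)=r(v_i)/R_I\qquad(i\in I).\tag{6}$$
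Only $m=o(N)$ coordinates are tilted, each by a bounded factor. So Lemma 1 applies, with or without the remaining private rows. In particular, $\bar\theta=\mathbb E[\theta\mid\mathcal A]$ satisfies $\|\bar\theta\|/\beta\to1$ in probability.

**The shift.** Define $a_i=\rho\operatorname{sign}(v_i)R_I$ for $i\in B\cap I$, and $a_i=0$ outside $B$. By (6),
$$\mathbb E[a\mid\mathcal A]=\rho\operatorname{sign}(v)\circ r(v).$$
The norm $\|a\|^2=\rho^2\sum_IR_I^2$ is a function of $v$ alone. The block sizes tend to infinity, so $R_I/(|I|\bar r)\to1$ in $L^2$, uniformly over blocks. Therefore
$$\|a\|^2=(1+o_P(1))\frac{\rho^2\bar r^2N^2}m=(1+o_P(1))\frac{\bar r^2}{t_N^2}K.$$
Also $\mathbb E\|X\bar\theta\|^2\le\mathbb E\|z\|^2=O(N)=o(K)$, and $\|\bar\theta\|\,s_{\min}(X)=(1+o_P(1))\sqrt K$. The event
$$\mathcal E=\{\|X\bar\theta\|+\|a\|\le\|\bar\theta\|\,s_{\min}(X)\}$$
is thus determined by $\mathcal A$ and has probability $1-o(1)$.

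**The remaining signal.** Apply Lemma 3 with $z'=X\bar\theta-a\mathbf 1_{\mathcal E}$. We have
$$\mathbb E[z'\mid G,v]=\rho v-\rho\Pr(\mathcal E\mid G,v)\,\operatorname{sign}(v)\circ r(v)+\mathbb E[\xi\mid G,v].$$
By Lemma 1(a) and the boundedness of $r$, the expected norm of this vector is at most
$$\rho\sqrt N\Big(\big(\mathbb E(|Z|-r(Z))^2\big)^{1/2}+o(1)\Big).$$
For fixed $\varepsilon>0$, (F1) gives $\|G^{-1/2}\|\le(1+\varepsilon)/\sqrt D$, except with probability exponentially small in $D$. The integrand in (5) never exceeds 1, so the exception is negligible.

As $A\to\infty$ and $c\downarrow c(t)$, we have $\mathbb E(|Z|-r(Z))^2\to\Psi(t)^2$. Taking these limits and $\varepsilon\to0$ sufficiently slowly proves the claim. ∎

## D Optimal Selector Solution

We prove Theorem 1(b) along an arbitrary sequence of links and adversaries. Constants may depend on $c,\eta,\alpha$. Since $t<\infty$, we have $m=o(N)$. Put
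$$\Lambda=\sqrt{mD/N}=o(\sqrt D),\qquad\text{so that}\qquad\beta\Lambda=(t+o(1))\rho\sqrt N.$$

Let $X$ be the honest loss matrix. Let $w^\circ$ be the weights that Step 1 would give the honest table alone, and put $g=X^\top w^\circ$. These weights depend only on $v$, and their norm is deterministic and tends to 1. Put $\hat w=w^\circ/\|w^\circ\|$. The subscripts "hon" and "pl" restrict a vector or matrix to its honest or planted rows.

By (F1), the event $\mathcal F=\{\|X\|\le2\sqrt D\}$ fails with probability exponentially small in $D$. On $\mathcal F$, the indicator of the honest rows lies in $\mathcal L$. Planted rows move each rank by at most $m$, and $\psi(\Phi^{-1}(\cdot))$ is Lipschitz, so $\|w_{\rm hon}-w^\circ\|=O(m/N)$. Hence, for every $\lambda\in\mathcal L$,
$$X'^\top(\lambda\circ w)=g+X^\top d+\Delta,\tag{7}$$
where $d=(\lambda\circ w)_{\rm hon}-w^\circ$ and $\Delta=X'^\top_{\rm pl}(\lambda\circ w)_{\rm pl}$ satisfy
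$$\|d\|=O(\sqrt{m/N}),\qquad\|\Delta\|\le2\sqrt D\,\|w_{\rm pl}\|,\qquad\|w_{\rm pl}\|\le\frac c\nu\sqrt{m/N}.$$
In particular, $\|s^0-g\|$ and $\|s-g\|$ are deterministically $O(\Lambda)$ on $\mathcal F$.

Draw an independent $\tilde z\sim\mathcal N(0,I_N)$ and put $W=X+(\tilde z-z)\theta^\top$. This is a standard Gaussian matrix independent of $v$, so $g^\circ=W^\top\hat w$ is standard Gaussian. For fixed $\varepsilon>0$, except with probability exponentially small in $D$,
$$\|X-W\|+\|g-g^\circ\|\le\varepsilon\sqrt D.\tag{8}$$

### D.1 Lemma 4

*With probability $1-o(1)$, the indicator of the honest rows satisfies (1).*

*Proof:* By (7) and (8), $X-w_{\rm hon}s^{0\top}$ is within $o_P(\sqrt D)$ of $(I-\hat w\hat w^\top)W$ in operator norm. Resample the component of $W$ along $\hat w$. This gives a standard Gaussian matrix $W'$, independent of $g^\circ$, with the same projection. It suffices to show that $\|W'\Omega^{1/2}\|^2\le(\mu+o_P(1))D$.

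Let $\Omega^\circ=\operatorname{diag}(h'(g^\circ))$, whose trace is $(\mu+o_P(1))D$. The Chevet–Gordon inequality states that $\mathbb E\|W'F\|\le\|F\|_{\rm Frob}+\sqrt N\|F\|$ for fixed $F$ (Gordon, 1985). With Gaussian concentration, it gives $\|W'(\Omega^\circ)^{1/2}\|^2\le(\mu+o_P(1))D$.

Fix $\varepsilon>0$ and let $J=\{j:h'(s^0_j)>h'(g^\circ_j)+\varepsilon\}$. Since $\|s^0-g^\circ\|^2=o_P(D)$, we have $|J|=o_P(D)$. For small fixed $a>0$, (F1) and a union bound show that, with high probability, every submatrix of $W'$ on at most $aD$ columns has squared norm $O(aD\log(e/a))$. Hence $\|W'_J\|^2=o_P(D)$, even though $J$ may depend on $W'$. Finally,
$$\Omega\preceq\Omega^\circ+\varepsilon I+\|h'\|_\infty\operatorname{diag}(\mathbf 1_J).$$
Letting $\varepsilon\to0$ completes the proof. ∎

### D.2 Full Proof of Theorem 1(b)

**Normalization.** By (7), (8) and Hoeffding's inequality, the mean entry of $h(s)$ is within any fixed distance of $\alpha$, except with probability exponentially small in $D$. Outside such an event, Step 4 returns $S/k$. The added constant contributes at most $\mathbb E|\langle\theta,\mathbf 1\rangle|\le1$. With $V=(h(s)-h(g))\mathbf 1_{\mathcal F}$, we get
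$$\mathbb E\langle\theta,S\rangle=\mathbb E\langle\theta,h(g)\rangle+\mathbb E\langle\theta,V\rangle+O(1).$$

**The honest term.** By Lemma 1(b), the first term is $(\rho/D)\,\mathbb E\langle X^\top v,h(g)\rangle+o(\sqrt N)$.

Given $v$, the pairs $((W^\top v)_j,g^\circ_j)$ are independent Gaussian pairs with covariance $\langle v,\hat w\rangle$. By the Glivenko–Cantelli theorem, $\langle v,\hat w\rangle/\sqrt N\to\mathbb E[Z\psi(Z)]/\nu$. Gaussian integration by parts, the law of large numbers and (8) give
$$\frac{\langle X^\top v,h(g)\rangle}{D\sqrt N}\longrightarrow\frac{\mu\,\mathbb E[Z\psi(Z)]}\nu$$
in probability. By (3), the left side is bounded in $L^2$. Thus
$$\mathbb E\langle\theta,h(g)\rangle=\Big(\frac{\mu\,\mathbb E[Z\psi(Z)]}\nu+o(1)\Big)\rho\sqrt N.\tag{9}$$

**The adversary's term.** If $m=0$, then $V=0$. Otherwise take $b$ and $u$ from Lemma 2. Since $u$ is independent of $(X,g)$,
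$$\sum_ju_j^2h'(g_j)=\mu+o_P(1),\qquad\|X(u\circ h'(g))\|=O_P(\sqrt N).\tag{10}$$
Indeed, the first quantity has conditional mean $D^{-1}\sum_jh'(g_j)$ and conditional variance $O(1/D)$. The second has conditional second moment at most $\|h'\|_\infty^2\|X\|_{\rm Frob}^2/D$.

The function $h'$ is bounded and Lipschitz, and $\|u\|_4^2=O_P(D^{-1/2})$. By Cauchy–Schwarz, simultaneously for all $e$ with $\|e\|=O(\Lambda)$,
$$\|u\circ(h'(g+e)-h'(g))\|^2\le O(1)\,\|u\|_4^2\,\|e\|=o_P(1).\tag{11}$$
The mean value theorem, (7) and (11) now give
$$\langle u,V\rangle=\langle X(u\circ h'(g)),d\rangle+\langle u\circ h'(s^0),\Delta\rangle+o_P(\Lambda).$$
By (10), the first term is $O_P(\sqrt m)=o_P(\Lambda)$.

For the second, let $\tilde\Delta=(X'-ws^{0\top})^\top_{\rm pl}(\lambda\circ w)_{\rm pl}$. Then $\|\Delta-\tilde\Delta\|\le\|s^0\|\,\|w_{\rm pl}\|^2=o(\Lambda)$. By Lemma 4, the chosen $\lambda$ satisfies (1) with probability $1-o(1)$. In that case, using (10) and (11),
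$$|\langle u\circ h'(s^0),\tilde\Delta\rangle|\le\|\Omega^{1/2}u\|\,\|\Omega^{1/2}\tilde\Delta\|\le(\sqrt\mu+o_P(1))\sqrt{(\mu+\eta)D}\,\|w_{\rm pl}\|.$$
So $\langle u,V\rangle/\Lambda\ge-(\mu+\eta)c/\nu-o_P(1)$. This ratio is bounded, and $b/\beta\to1$ in $L^1$. Hence (4) gives
$$\mathbb E\langle\theta,V\rangle\ge-\Big(\frac{(\mu+\eta)ct}\nu+o(1)\Big)\rho\sqrt N.\tag{12}$$

**Choosing the constants.** Combining (2), (9) and (12),
$$\liminf\frac{\operatorname{Gain}}{\rho\sqrt{N/D}}\ge\frac{\mu\,\mathbb E[Z\psi(Z)]-(\mu+\eta)ct}{\varphi(q)\,\nu}.$$
As $\eta\to0$, the right side tends to $(\mathbb E[Z\psi(Z)]-ct)/\nu$. We have $\mathbb E[Z\psi(Z)]=\nu^2+c\,\mathbb E(|Z|-c)_+$. For $t>0$, the choice $c=c(t)$ therefore gives $\nu=\Psi(t)$. For $t=0$, let $c\to\infty$. ∎

## E Rank Correlation Solution

For $n$ rows without ties, summing over one index gives
$$\gamma_j=4\sum_i\Big(\operatorname{rank}(y_i)-\frac{n+1}2\Big)\Big(\operatorname{rank}_j(x_{ij})-\frac{n+1}2\Big).\tag{13}$$
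On the honest table, put $T_j=3\gamma_j/N^{5/2}$, and let $S$ indicate the $k$ largest scores. Take $P$ and $Q$ from Lemma 1. Under $Q$ and given $v$, the $T_j$ are independent null Spearman statistics, with mean 0 and variance $1+O(1/N)$. We transfer events to $P$ by the entropy inequality
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}=\frac{o(N)}{\log(1/Q(E))}.\tag{14}$$

### E.1 Full Proof of Theorem 2(a)

Let $Y_j=(X^\top v)_j/\sqrt N$. Under $Q$, the projection formula for Spearman's statistic (Hájek and Šidák, 1967) reads
$$T_j=\frac{12}{\sqrt N}\sum_i\Big(\Phi(v_i)-\frac12\Big)\Big(\Phi(x_{ij})-\frac12\Big)+o_P(1).$$
So the law of $(Y_j,T_j)$ given $v$ converges in probability to that of a standard normal pair $(Y,T)$ with correlation $12(\mathbb E[Z\Phi(Z)])^2=3/\pi$.

The average over $j$ of a bounded continuous function of $(Y_j,T_j)$ deviates from its conditional mean under $Q$ by a fixed amount only with $Q$-probability exponentially small in $D$. By (14), the empirical law of these pairs therefore has the same limit under $P$.

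The cutoff score tends to $q$, and (3) lets us truncate $Y_j$. Hence
$$\frac1D\sum_jY_jS_j\longrightarrow\mathbb E[Y\mathbf 1\{T>q\}]=\frac3\pi\varphi(q)$$
in probability and, again by (3), in mean. Lemma 1(b) and (2) finish the proof. ∎

### E.2 Full Proof of Theorem 2(b)

**Moving scores.** Give the planted models distinct errors above all honest errors. In each column, order their losses like their errors, and put them either all above or all below the honest losses. By (13), these two choices change $\gamma_j$ by $\pm Nm(N+m)$, plus a constant shared by all columns. So the adversary can move each $T_j$ up or down by
$$\delta=\frac{3m(N+m)}{N^{3/2}}=(1+o(1))\frac{3\kappa\rho}{\sqrt{2\pi}}\sqrt{N/K}.$$
Here $\delta\to0$ and $\sqrt{N/D}=O(\delta)$. Since $m\to\infty$, we also have $N^{-1/2}=o(\delta)$.

**Counting domains near the cutoff.** Consider an $N\times N$ array $(a_{il})$ with zero row and column sums, whose sum along a random permutation has variance 1. Bolthausen (1984) bounds the Kolmogorov distance from this sum to $\Phi$ by $O(N^{-1}\sum_{i,l}|a_{il}|^3)$. The null CDF $F_N$ of $T_j$ therefore satisfies $\|F_N-\Phi\|_\infty=O(N^{-1/2})$.

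Let $\hat F$ be the empirical CDF of the $T_j$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$Q\big(\|\hat F-F_N\|_\infty>\varepsilon\sqrt{N/D}\big)\le2e^{-2\varepsilon^2N}.$$
By (14), $\|\hat F-\Phi\|_\infty=o_P(\delta)$ under $P$.

Fix $\varepsilon\in(0,1)$ and put $\ell=\lfloor(1-\varepsilon)\delta\varphi(q)D\rfloor$, so that $\ell\to\infty$ and $\ell=o(D)$. Let $J$ contain the domains ranked $k-\ell+1,\dots,k+\ell$ from the top. Their scores span an interval of length $2(1-\varepsilon)\delta+o_P(\delta)$.

**Forcing a selection.** If this length is at least $2\delta$, the adversary plants nothing. Otherwise it takes the top $k-\ell$ domains and the $\ell$ domains of $J$ with the smallest $u_j$, where $u$ comes from Lemma 2. It moves these scores up and all others down. Perplexity correlations then select exactly this set. Let $S'$ indicate the resulting selection in either case.

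The vector $u$ is independent of $(X,v,b)$, and hence of $J$ and the event just used. The lower half of a standard normal law has mean $-\sqrt{2/\pi}$. Since $\|S'-S\|^2\le2\ell=o(D)$, (4) gives
$$\mathbb E\langle\theta,S'-S\rangle=-(1+o(1))\,\beta\ell\sqrt{\frac2{\pi D}}+o(\sqrt N).$$
By (2), the gain falls by $((1-\varepsilon)3\kappa/\pi+o(1))\rho\sqrt{N/D}$. Let $\varepsilon\to0$ slowly and apply part (a). ∎

## F Single Model Solution

### F.1 Full Proof of Theorem 3

Let $n=N+1$, and write $\mathbb E_0$ for expectation under $n$ honest models. The adversary picks a uniform position $i$ and fills it with a simulated model tilted by $|z_i|/\sqrt{2/\pi}$. The provisional table then has density $\|z\|_1/(n\sqrt{2/\pi})$ relative to the honest law, and
$$\Pr(i\mid\theta,X,v)=|z_i|/\|z\|_1.$$
The matrix $H$ is still Wishart. The tilted $z_i^2$ is $\chi^2_2$, so $\|z\|^2\sim\chi^2_{n+1}$.

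Choose $L,a>0$ with $b:=\sqrt{L^2+a^2}\le\sqrt{D-1}-\sqrt n$. On the event $\mathcal E=\{\|z\|\le a,\ s_{\min}(X)\ge b\}$, put
$$z'=z-\operatorname{sign}(z_i)\min\{\|z\|_1,L\}\,e_i,$$
where $e_i$ is the $i$th basis vector. Otherwise put $z'=z$. On $\mathcal E$ we have $\|z'\|^2\le a^2+L^2=b^2$, so Lemma 3 applies with $\bar\theta=\theta$. Averaging over $i$ gives, on $\mathcal E$,
$$\mathbb E[z'\mid\theta,X,v]=\big(1-L/\|z\|_1\big)_+\,z.$$
By (5), Jensen's inequality and (F1),
$$\operatorname{Gain}\le e^{-(\sqrt{D-1}-\sqrt n-b)^2/2}+\Pr(\chi^2_{n+1}>a^2)+\frac ab\cdot\frac{\mathbb E_0(\|z\|_1-L)_+}{n\sqrt{2/\pi}}.\tag{15}$$

**Part (a).** Take $L=(1-\varepsilon/2)\sqrt D$ and $a=\varepsilon\sqrt D/2$. Then $b^2\le(1-\varepsilon/2)D$, so the first two terms of (15) are exponentially small in $D$. The function $\|z\|_1$ is $\sqrt n$-Lipschitz, with honest mean at most $(1-\varepsilon)\sqrt D$. Gaussian concentration bounds the third term by $O(e^{-\varepsilon^2D/(8n)})$, and $n\le2\sqrt D$.

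**Part (b).** Take $(a,L,b)=(13,84,85)$ with $n=91$ and $D=9841$.

- Since $\sqrt{9840}-\sqrt{91}-85>4.65$, the first term is below $2.1\times10^{-5}$.
- With $x=169/92$, Chernoff's inequality bounds the second by $e^{-46(x-1-\log x)}<2.8\times10^{-5}$.
- For the third, use $x_+\le e^{0.4x-1}/0.4$ and $\mathbb Ee^{0.4|Z|}=2e^{0.08}\Phi(0.4)<e^{0.3507}$. These give $\mathbb E_0(\|z\|_1-84)_+<0.171$. The term is below $(13/85)(0.171/72.6)<3.7\times10^{-4}$.

The sum is below $0.0005$.

By Lemma 3, the published and provisional tables have the same law. Their total variation distance from an honest table is at most half the standard deviation of the tilting density. This equals $\frac12\sqrt{(\pi/2-1)/91}<0.04$. ∎

### F.2 The Honest Comparison

Suppose $\sigma=0$, $f$ is known and nothing is planted. The posterior mean is the projection $\Pi\theta$ onto the row space of $X$. As in Lemma 3, the optimal gain is $\mathbb E\|\Pi\theta\|$. The variable $Y=\|\Pi\theta\|^2$ has $\mathbb EY=N/D$ and $\mathbb EY^2=N(N+2)/(D(D+2))$. Hölder's inequality gives
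$$\mathbb E\sqrt Y\ge\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\frac N{\sqrt{D(N+2)}},$$
which exceeds $0.094$ at $N=90$ and $D=9841$.
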